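# The Computational Price of Minimal Exploration: A Dichotomy for Structured Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much regret a structured bandit algorithm must give up when its computation is limited. We consider $K$ Gaussian arms whose means take finitely many values and are tied together by constraints from a fixed finite family. An explicit algebraic criterion places every such family on one side of a dichotomy. Either a polynomial-time algorithm attains the Graves–Lai bound $C(\theta)\ln T$, or $C(\theta)$ is NP-hard to approximate. In the second case, under Gap-ETH, a budget of $B$ computation steps costs an additional regret of order $K\ln T/\ln B$. Polynomial time therefore adds either $0$ or $\Theta(K/\ln K)$ to the regret constant. For arbitrary structures accessed through membership queries, we prove an unconditional, instance-specific version of this trade-off. The upper bounds are achieved by BSSB, an algorithm that replaces expensive computation with a little uniform exploration.

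## 1 Introduction

Known relations between the arms of a bandit can greatly reduce the need to explore. The best possible regret is asymptotically $C(\theta)\ln T$, where $C(\theta)$ is the value of a linear program with one constraint for each parameter that could be confused with the true one [1, 15]. Combes, Magureanu and Proutiere [11] proposed an algorithm, OSSB, that solves this program in every round. They closed with two questions. How does the complexity of the program depend on the structure? And what is the trade-off between an algorithm's computation and its regret? We answer both for structures with finitely many mean values.

The model is as follows. Fix a set $V\subset[0,1]\cap\mathbb Q$ of $q\ge2$ *levels*. There is a set $\mathcal X$ of $K\ge2$ arms and an unknown parameter $\theta$ in a set $\Theta\subset V^{\mathcal X}$. Pulling $x$ returns an independent $\mathcal N(\theta(x),1)$ observation and earns $\mu(x,\theta)=r_x(\theta(x))$, where the *table* $r_x:V\to[0,1]\cap\mathbb Q$ is known. The usual model has $r_x(u)=u$. Affine tables give Gaussian rewards with known, arm-dependent variances. The horizon $T$ is known. If $N(x)$ counts the pulls of $x$, the regret of an algorithm $\pi$ is
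$$R^\pi(T,\theta)=\sum_x\mathbb E[N(x)]\,\Delta(x),\qquad \Delta(x)=\mu^\star(\theta)-\mu(x,\theta),\qquad \mu^\star(\theta)=\max_x\mu(x,\theta).$$

A *language* $\Gamma$ is a finite set of relations on $V$. In a *$\Gamma$-problem*, $\Theta$ is the solution set of a list of constraints $(\theta(x_1),\dots,\theta(x_j))\in Q$ with $Q\in\Gamma$. The sets $V$ and $\Gamma$ are fixed, and constants may depend on them. We write $s\ge K$ for the bit length of the constraints and tables.

We count the total number of steps of a randomized machine over the whole horizon. The machine may order $N$ consecutive pulls of an arm, with $N$ in binary, and read their mean to any number of bits. Taking $N=1$ gives ordinary algorithms. *Polynomial time* means polynomial in $s+\ln T$.

We prove three results.

- We define *benign* languages by a decidable condition. For these, a polynomial-time algorithm attains $C(\theta)\ln T$.
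- For every other language, $B$ steps cost an additional regret of order $K\ln T/\ln B$. The upper bound is unconditional, and the matching lower bound assumes Gap-ETH.
- For arbitrary $\Theta$ accessed through membership queries, we identify the optimal regret constant at every parameter, up to $o(K)$, when $(qK)^\ell\le B=o(K^{\ell+1})$ queries are allowed.

The trade-off has a simple source. Parameters that differ from $\theta$ on at most $\ell$ arms can be found by search. All others are ruled out by $O(\ln T/\ell)$ extra pulls per arm. The main technical task is to show that a single failure of our algebraic condition makes this strategy optimal up to constants.

Section 2 reviews earlier work, and Section 3 gives the criterion with examples. Section 4 states the lower bounds. Sections 5 and 6 present and analyze the algorithm. The remaining proofs are in the appendices.

## 2 Related work

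The instance-specific bound goes back to [20, 1, 15]. Generic algorithms that target it rely on solving the program or on related optimization oracles [11, 13, 14, 17, 27]. Efficient methods exist for convex structures [26], some combinatorial semi-bandits [12] and multimodal bandits [25]. Hardness is known for classes of Markov decision processes [7]. To our knowledge, there was no classification of structures and no tight relation between computation and the regret constant. Trading data for computation is a familiar idea in estimation [10].

We use the dichotomy theorems for constraint satisfaction [8, 28] and its valued version [18, 19], and the theory of cyclic operations [4, 5]. The closest classification concerns the nearest other solution of a Boolean formula [6]. Its boundary differs from ours: three-variable OR constraints are easy there and hard here.

Several techniques are borrowed. The estimate–test–commit scheme comes from [21, 14], and the bounded search tree is standard in parameterized complexity [23]. Lemma 3 adapts arguments from [19], and Lemma 4 uses the encoding of [3].

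## 3 Examples

Let $d(c,u)=(c-u)^2/2$ be the Kullback–Leibler divergence between two levels. An operation $f:V\times V^k\to V$ *preserves* $\Gamma$ if, for all $Q\in\Gamma$ and $t,u^1,\dots,u^k\in Q$, the tuple $(f(t_i;u^1_i,\dots,u^k_i))_i$ belongs to $Q$. For levels $a\ne b$, let $\mathcal P_k(a,b)$ be the set of such operations with $f(a;b,\dots,b)=b$.

An operation is *cyclic* if $f(c;u_1,\dots,u_k)=f(c;u_2,\dots,u_k,u_1)$. A random operation is *contracting* if
$$\mathbb E\,d(c,f(c;u))\le\frac1k\sum_{j=1}^kd(c,u_j)\qquad\text{for all }c\in V,\ u\in V^k.\tag{1}$$

**Definition.** $\Gamma$ is *benign* if, for all $a\neq b$, there are $k\ge2$ and a contracting random element of $\mathcal P_k(a,b)$ that is almost surely cyclic.

Informally, several alternatives to $\theta$ can be merged symmetrically, keeping a change $a\to b$ that they share, without moving farther from $\theta$ on average. The condition is decidable (Appendix A.2).

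**Lipschitz and monotone bandits.** The operation $f(c;u_1,u_2)=\operatorname{median}(c,u_1,u_2)$ is cyclic, satisfies (1), and has $f(a;b,b)=b$. It preserves every unary relation and every linear inequality in two variables. Any combination of Lipschitz, order and range constraints is therefore benign.

**Unimodality along arbitrary triples.** The relation $Q=\{t\in V^3:t_2\ge\min(t_1,t_3)\}$ is not benign. Take $a=\max V$, $b=\min V$, $u=(a,b,\dots,b)$, and let $u'$ be a cyclic shift of $u$ by one position. The tuples $(a,a,a)$ and $(u_j,b,u'_j)$ lie in $Q$. So every cyclic $f\in\mathcal P_k(a,b)$ has $f(a;u)=b$, which violates (1). Unimodality along a single path remains easy, because it restricts where constraints are placed.

**Two levels.** Here the boundary is explicit.

**Proposition 1.** *If $q=2$, then $\Gamma$ is benign if and only if each of its relations is a conjunction of constraints on at most two coordinates.*

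## 4 Regret Lower Bounds

Let $\delta$ be the smallest distance between levels, and let $d_0=\delta^2/2$. Given $\theta$, write $d_\lambda=(d(\theta(x),\lambda(x)))_x$ and let $O(\theta)$ be the set of optimal arms. Call $\lambda$ a *rival* if $\mu^\star(\lambda)>\mu^\star(\theta)$. Equivalently, $\lambda(y)=b$ for some *challenge* $(y,b)$, meaning a pair with $r_y(b)>\mu^\star(\theta)$. A rival is *confusing* if it agrees with $\theta$ on $O(\theta)$. The Graves–Lai constant is
$$C(\theta)=\min\{\langle\eta,\Delta\rangle:\ \eta\ge0,\ \langle\eta,d_\lambda\rangle\ge1\text{ for all confusing }\lambda\in\Theta\}.\tag{2}$$
An algorithm is *uniformly good* if its regret is $o(T^\alpha)$ for all $\alpha>0$ and $\theta\in\Theta$. It then satisfies $\liminf R^\pi(T,\theta)/\ln T\ge C(\theta)$ [15, 11].

Call $\eta\in[0,1/d_0]^{\mathcal X}$ *safe* for $\theta$ if $\eta=1/d_0$ on $O(\theta)$ and $\langle\eta,d_\lambda\rangle\ge1$ for every rival $\lambda\in\Theta$. Weight $1/d_0$ on an arm satisfies the constraint of every $\lambda$ that differs from $\theta$ there. Hence $C(\theta)$ is the least *cost* $\langle\eta,\Delta\rangle$ of a safe allocation, and $C(\theta)\le K/d_0$.

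A 3-CNF formula with $n$ clauses is *$\varepsilon_0$-far* if every assignment violates at least $\varepsilon_0n$ clauses. For small $\varepsilon_0$, distinguishing satisfiable from $\varepsilon_0$-far formulas is NP-hard [2]. The sharp rate uses the following standard strengthening [9].

**Assumption 1 (randomized Gap-ETH).** For some $\varepsilon_0,\gamma_0>0$, no bounded-error randomized algorithm makes this distinction in time $O(2^{\gamma_0n})$.

**Theorem 1.** *If $\Gamma$ is not benign, there are $\gamma,A>0$ with the following properties.*

*(a) Approximating $C(\theta)$ within a factor $1+\gamma$ is NP-hard.*

*(b) Let $B(K)$ and $T(K)$ be integers computable in time $O(B(K))$. Suppose that, for large $K$,*
$$K\le B(K)\le e^{\gamma K},\qquad B(K+1)\le B(K)^2,\qquad T(K)\ge K^A.$$
*Let $\pi$ take at most $B(K)$ steps on $\Gamma$-problems with $K$ arms, $s\le K^2$ and horizon $T(K)$. Under Assumption 1, for infinitely many $K$, some such problem has a parameter $\theta$ with*
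$$R^\pi(T,\theta)>\Big((1+\gamma)C(\theta)+\frac{\gamma K}{\ln B}\Big)\ln T.$$

*(c) Assume only $\mathrm{NP}\not\subseteq\mathrm{BPP}$. If $B$ is polynomial, (b) holds with $K^{1-\alpha}$ in place of $\gamma K/\ln B$, for any $\alpha>0$.*

The hard problems have affine tables, and the parameters used have a unique optimal arm.

To make every feasible allocation expensive, a reduction must set the gaps $\Delta$ according to where confusing parameters differ from $\theta$. Those parameters encode a solution that the reduction does not know. We get around this by reducing from graph 3-colouring. After averaging over the six permutations of the colours, the vector $d_\lambda$ no longer depends on the solution.

We next turn to arbitrary structures. For $\ell\ge1$, let $C_\ell(\theta)$ be the value of (2) with $\Theta$ replaced by
$$\Theta_\ell(\theta)=\Theta\cup\{\lambda\in V^{\mathcal X}:\lambda\text{ differs from }\theta\text{ on more than }\ell\text{ arms}\}.$$
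Adding $1/((\ell+1)d_0)$ to every coordinate of a solution of (2) shows that
$$C(\theta)\le C_\ell(\theta)\le C(\theta)+\frac{K}{(\ell+1)d_0}.\tag{3}$$

**Theorem 2.** *Let $\pi$ access $\Theta$ only through at most $B\ge1$ membership queries, with unlimited other computation. Suppose it is uniformly good for every $\Theta\subset V^{\mathcal X}$. Then for every $\Theta$, $\theta\in\Theta$ and $\ell\ge1$,*
$$\liminf_{T\to\infty}\frac{R^\pi(T,\theta)}{\ln T}\ge C_\ell(\theta)-\frac{2(\ell+1)}{d_0}B^{1/(\ell+1)}.$$

For fixed $\ell$ and $B=o(K^{\ell+1})$, the correction is $o(K)$. To compare this with $C_\ell$, suppose that $r_x(u)=u$, that $K\ge\ell+2$, and that the optimal arm is unique and below the top level. Raising any $\ell+1$ suboptimal arms to the top level gives a confusing element of $\Theta_\ell(\theta)$. Averaging these constraints gives $C_\ell(\theta)\ge2\delta(K-1)/(\ell+1)$, so the correction is negligible.

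## 5 The BSSB Algorithm

BSSB (Budgeted Sampling for Structured Bandits) calls a *planner* once to obtain a safe allocation. Put $H=\ln(2KT)$. Let $L,z,z'$ be integers exceeding $\ln T$, $\sqrt{2\ln(2KH)}$ and $\sqrt{2H}$, respectively, by at most $2$. A mean of $N$ pulls is read with error at most $1/\sqrt N$.

The routine Round$(z)$ pulls each arm $\lfloor4(z+1)^2/\delta^2\rfloor+1$ times and rounds each mean to the nearest level. Every step uses fresh observations, and the run stops at round $T$.

> **Algorithm 1: BSSB**
>
> 1. *Estimation.* Set $\hat\theta=\text{Round}(z)$. If $\hat\theta\notin\Theta$, go to step 5.
> 2. *Planning.* Obtain an allocation $\eta$ that is safe for $\hat\theta$.
> 3. *Exploration.* Pull each arm $N_1(x)=\big\lceil(\sqrt{\eta(x)L}+(z+2)/\delta)^2\big\rceil$ times and read the mean $m(x)$.
> 4. *Exploitation.* If $|m(x)-\hat\theta(x)|\le(z+1)/\sqrt{N_1(x)}$ for all $x$, commit to the first arm of $O(\hat\theta)$.
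> 5. *Recovery.* Otherwise, commit to an optimal arm of $\text{Round}(z')$.

**Theorem 3.** *There is a constant $A\geq 2$ such that, for all $T\ge3$, $\theta\in\Theta$ and $\varepsilon\in(0,1]$, BSSB satisfies*
$$R^\pi(T,\theta)\le(1+\varepsilon)U(\theta)\ln T+\frac{A}{\varepsilon}K\ln(K\ln T)\tag{4}$$
*in each of the following cases, where $\ell\ge1$ is arbitrary.*

| Case | Structure | $U(\theta)$ | Number of steps |
|---|---|---|---|
| (i) | benign $\Gamma$ | $C(\theta)$ | $(s+\ln T)^A$ |
| (ii) | any $\Gamma$ | $C_\ell(\theta)$ | $A^\ell(s+\ln T)^A$ |
| (iii) | any $\Theta$, with at most $(qK)^\ell$ queries | $C_\ell(\theta)$ | $(qK)^\ell(s+\ln T)^A$ |

Case (iii) matches Theorem 2. In case (ii), given $B\ge(s+\ln T)^{2A}$, take $\ell=\lfloor\ln B/(2\ln A)\rfloor$. Whenever $\ln T\ge\ln B\cdot\ln(K\ln T)$, (3) and (4) give regret $(1+\gamma)C(\theta)\ln T+O(K\ln T/\ln B)$ in $B$ steps. This matches Theorem 1(b).

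Say that $\pi$ has *overhead* $e(K)$ if, for some integer $p$, it satisfies $R^\pi(T,\theta)\le(C(\theta)+e(K)+\varepsilon)\ln T$ on all $\Gamma$-problems and parameters whenever $\varepsilon\in(0,1]$ and $\ln T\ge(s/\varepsilon)^p$.

**Corollary 1 (dichotomy).** *If $\Gamma$ is benign, a polynomial-time algorithm has overhead $0$. Otherwise, a polynomial-time algorithm has overhead $O(K/\ln K)$, and under Assumption 1 none has overhead $o(K/\ln K)$.*

*Proof.* For the upper bounds, apply (4) with a small multiple of $\varepsilon/K$, taking $\ell=\lceil\ln K\rceil$ in case (ii). For the lower bound, take $\varepsilon=1$ and apply Theorem 1(b) with $T=4^{K^{2p}}$ and a large enough polynomial $B$. ∎

Hardness of (2) does not prevent asymptotic optimality with vanishing work per round. For $\alpha\in(0,1)$, take $\ell=\lceil\alpha\ln T/\ln(qK)\rceil$ in case (iii). BSSB then uses $T^\alpha\operatorname{poly}(s,\ln T)$ steps in total. By (3), it satisfies (4) with $U=C$ and an extra term $O(K\ln K/\alpha)$.

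The same exchange of exploration for computation works for continuous structures, at any resolution $\delta\in(0,1)\cap\mathbb Q$. Let $\Theta\subset[0,1]^{\mathcal X}$ and $\mu(x,\theta)=\theta(x)$. Suppose a test accepts all vectors within $2\delta$ of $\Theta$ in sup norm, and accepts only vectors within $3\delta$ of some point of $\Theta$. For $\theta$ with unique optimal arm $x^\star$, let $C^\delta(\theta)$ be the infimum of $\sum_x\eta(x)(\Delta(x)+4\delta)$ over $\eta\geq0$ such that
$$\tfrac12\sum_x\eta(x)\big(|\lambda(x)-\theta(x)|-4\delta\big)_+^2\ge1$$
for all $\lambda\in\Theta$ with $\max_{y\ne x^\star}\lambda(y)\ge\lambda(x^\star)-10\delta$. This is the Graves–Lai program made robust to errors of order $\delta$.

**Proposition 2.** *With at most $(2K+1)^\ell$ tests, a variant of BSSB satisfies (4) with $U=C^\delta+2K/(\ell\delta^2)$ and $A=O(\delta^{-2})$.*

## 6 Finite Time Analysis of BSSB

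The computational part of Theorem 3 is the following lemma, proved in Appendix C.

**Lemma 1.** *Given $\theta\in\Theta$, a safe allocation can be computed within the resources listed in Theorem 3. Its cost is at most $C(\theta)+O(K/L)$ in case (i), and $C_\ell(\theta)$ in cases (ii) and (iii).*

The statistical part has three steps. The *standardized error* of a mean of $N$ pulls is $\sqrt N$ times its exact error. It is a standard Gaussian variable.

**(i) Typical runs.** With probability at least $1-4Ke^{-z^2/2}\ge1-2/H$, all standardized errors in steps 1 and 3 are at most $z$ in absolute value. Then $\hat\theta=\theta$, the test passes, and BSSB commits to an optimal arm. Since
$$N_1(x)\le(1+\varepsilon)\eta(x)L+(1+1/\varepsilon)(z+2)^2/\delta^2+1,$$
the regret on this event is at most $(1+\varepsilon)\langle\eta,\Delta\rangle L+O(Kz^2/\varepsilon)$.

**(ii) Atypical runs.** BSSB always makes $O(KH)$ pulls before committing. On an event of probability at most $2/H$, these contribute $O(K)$.

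**(iii) Wrong commitments.** Step 5 selects a suboptimal arm with probability at most $2Ke^{-z'^2/2}\le1/T$. For step 4, condition on $\hat\theta$ and suppose that the selected arm $\hat x\in O(\hat\theta)$ is not optimal for $\theta$. Then either $\theta(\hat x)\ne\hat\theta(\hat x)$, or $\theta$ is a rival of $\hat\theta$. In both cases, safety gives $\sum_x\eta(x)d(\hat\theta(x),\theta(x))\ge1$.

For the test to pass, each arm with $\theta(x)\ne\hat\theta(x)$ needs a standardized error towards $\hat\theta(x)$ of at least
$$\sqrt{N_1(x)}\,|\theta(x)-\hat\theta(x)|-(z+2)\ge\sqrt{\eta(x)L}\,|\theta(x)-\hat\theta(x)|.$$
By independence, this has probability at most $e^{-L}\le1/T$. Wrong commitments thus contribute at most $2$.

Adding the three contributions and using $z^2=O(\ln(K\ln T))$ proves (4). ∎

## 7 Conclusion

For every finite constraint language, minimal exploration either is attainable in polynomial time or, under Gap-ETH, obeys the same trade-off: $B$ steps cost an additional regret of order $K\ln T/\ln B$. The classification concerns Gaussian observations with finitely many levels, and its hard side uses arm-dependent reward scales. It remains open to classify continuous languages, and to determine which non-benign languages become tractable when all tables are the identity.

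# Appendices

## A Proof of Theorem 1

### A.1 Change of measure

We use a finite-time form of the argument of [20].

**Lemma 2.** *For any algorithm, any $\theta,\lambda\in V^{\mathcal X}$, any event $E$ determined by the run and any $\beta\in(0,1)$,*
$$\mathbb P_\theta\big(E,\ \langle N,d_\lambda\rangle\le(1-\beta)\ln T\big)\le T^{1-\beta/2}\,\mathbb P_\lambda(E)+T^{-\beta^2/16}.$$

*Proof.* Let $x_t$ and $Y_t$ be the arm and observation in round $t$. The log-likelihood ratio of $\theta$ to $\lambda$ is $I+M$, where $I=\langle N,d_\lambda\rangle$ and $M=\sum_t(\theta(x_t)-\lambda(x_t))(Y_t-\theta(x_t))$.

The part of the event on which $M\le\frac\beta2\ln T$ has likelihood ratio at most $T^{1-\beta/2}$. This gives the first term. Since $\mathbb E_\theta\exp(\beta M/4-\beta^2I/16)=1$, Markov's inequality bounds $\mathbb P_\theta(M>\frac\beta2\ln T,\ I\le\ln T)$ by the second. ∎

### A.2 Consequences of not being benign

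Fix $a\ne b$ and write $\mathcal P_k=\mathcal P_k(a,b)$. Let $\mathcal S_k\subset\mathcal P_k$ consist of the operations that have positive probability under some contracting law. Put $v(c,u)=\frac1k\sum_jd(c,u_j)$. For a map $\rho:[k]\to[k']$, define $f^\rho(c;u)=f(c;u\circ\rho)$ for $u\in V^{k'}$.

**Lemma 3.** *(i) For each $k$ there are rational weights $w(c,u)\ge0$ with the following property. Set*
$$\Phi(f)=\sum_{c,u}w(c,u)\,d(c,f(c;u)),\qquad \tau=\sum_{c,u}w(c,u)\,v(c,u).$$
*Then $\Phi=\tau$ on $\mathcal S_k$ and $\Phi\ge\tau+1$ on $\mathcal P_k\setminus\mathcal S_k$.*

*(ii) If the definition of benign fails at $(a,b)$, there are maps $h:\mathcal S_k\to[k]$, for all $k$, such that $f\in\mathcal S_k$ implies $f^\rho\in\mathcal S_{k'}$ and $h(f^\rho)=\rho(h(f))$.*

*Proof.* (i) Consider maximizing $\sum_{f\notin\mathcal S_k}\omega_f$ over $\omega\in\mathbb R_+^{\mathcal P_k}$ subject to
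$$\sum_f\omega_f\,[d(c,f(c;u))-v(c,u)]\le0\qquad\text{for all }c,u.$$
A nonzero feasible $\omega$ normalizes to a contracting law, so the value is $0$. Linear programming duality gives rational $w\ge0$ with $\Phi(f)-\tau\ge\mathbf 1\{f\notin\mathcal S_k\}$ on $\mathcal P_k$. Every contracting law has $\mathbb E\Phi\le\tau$, so $\Phi=\tau$ on its support.

(ii) For operations $f,g_1,\dots,g_j$, define the composition $f(c;g_1(c;u),\dots,g_j(c;u))$. It belongs to $\mathcal P_k$ when $f\in\mathcal P_j$ and all $g_i\in\mathcal P_k$. If all $g_i\in\mathcal S_k$ and $f$ has a contracting law, (1) shows that the composition has expected $\Phi$ at most $\tau$. By (i), it lies in $\mathcal S_k$ almost surely.

Thus $\mathcal S=\bigcup_k\mathcal S_k$ is closed under composition. It contains the projections $f(c;u)=u_j$, since their uniform mixture is contracting. Let $f$ act on the finite set $V^V$ of maps $V\to V$ by
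$$f(\alpha_1,\dots,\alpha_k)(c)=f(c;\alpha_1(c),\dots,\alpha_k(c)).\tag{5}$$
This action determines $f$. It makes $\mathcal S$ a *clone*: a set of operations that contains the projections and is closed under composition.

We claim that $\mathcal S$ contains no cyclic operation of arity $k\ge2$. Otherwise, by compactness, choose a contracting law on $\mathcal P_k$ maximizing the probability $p>0$ of being cyclic. Draw $f,g$ independently from it, and form
$$f\big(c;g(c;u),g(c;Su),\dots,g(c;S^{k-1}u)\big),$$
where $S$ is the cyclic shift. Applying (1) twice shows that this operation is contracting. It is cyclic whenever $f$ or $g$ is. Hence $p\ge1-(1-p)^2$, so $p=1$. This contradicts the choice of $(a,b)$.

Finally, [5, Theorem 1.4], building on [4], shows that the following are equivalent for a clone on a finite set:

- it contains no cyclic operation of arity at least $2$;
- it contains no operation satisfying $f(\alpha_1,\alpha_2,\alpha_3,\alpha_1)=f(\alpha_2,\alpha_1,\alpha_2,\alpha_3)$;
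- it admits maps $h$ as in the statement.

This proves (ii). ∎

The second condition also decides whether $\Gamma$ is benign, since $\mathcal S_4$ can be computed by linear programming for each pair $(a,b)$.

### A.3 Encoding a formula

From now on, the definition of benign fails at $(a,b)$.

**Lemma 4.** *There are rational constants $\sigma,\xi,\zeta\in(0,1)$, an integer $\kappa$, and a polynomial-time map with the following properties. It sends a 3-CNF formula with $n$ clauses to a $\Gamma$-problem, called a block, together with a solution $\theta$ and an arm $y$. The block has at most $\kappa n$ arms and constraints. Its tables are affine, have nonzero slopes, and come from a fixed finite set.*

*Every arm has $\Delta(x):=\frac12-r_x(\theta(x))\ge\sigma\xi$. Only $y$ can have reward above $\frac12$, and $r_y(b)-\frac12$ is a positive constant. Moreover:*

*(i) If the formula is satisfiable, there are six solutions $\lambda$ with $\lambda(y)=b$ whose vectors $d_\lambda$ have average at most $\Delta/\sigma$.*

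*(ii) If it is $\varepsilon_0$-far, there is $\eta\ge0$ with $\langle\eta,\Delta\rangle\le(1-\zeta)\sigma$ such that $\langle\eta,d_\lambda\rangle\ge1$ for every solution with $r_y(\lambda(y))>\frac12$.*

*Proof.* **The graph.** Use the textbook reduction to 3-colouring. It has a palette triangle, a triangle for each variable and a constant-size gadget for each clause. Given proper colourings of the triangles, a gadget can be properly coloured exactly when its clause is satisfied.

Give each clause its own parallel copies of the edges of the palette and of its variable triangles. The resulting multigraph has an edge set $\mathcal E$ of size $O(n)$. It is 3-colourable if the formula is satisfiable. Any colouring defines an assignment satisfying every clause whose edges are all properly coloured. So if the formula is $\varepsilon_0$-far, every colouring has at least $\varepsilon_1|\mathcal E|$ monochromatic edges, for a rational constant $\varepsilon_1\in(0,1)$.

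**Arms and constraints.** Identify $[6]$ with the ordered pairs of distinct colours, and orient the edges. For an endpoint $i$ of an edge $e$, let $\rho_{e,i}:[6]\to[3]$ read the colour of $i$. Create a symbol $(e,c,u)$ for each $e\in\mathcal E$, $c\in V$ and $u\in V^6$. Merge symbols by two rules:

- merge $(e,c,u\circ\rho_{e,i})$ with $(e',c,u\circ\rho_{e',i})$ whenever $e,e'$ share the endpoint $i$ and $u\in V^3$;
- merge all the symbols $(e,a,(b,\dots,b))$ into one class $y$.

The arms are the resulting classes. Both $c$ and $v(c,u)$ are constant on each class, because each $\rho_{e,i}$ is two-to-one. Call these values $\theta(x)$ and $v(x)$.

For every $e$, every $Q\in\Gamma$ and all $t,u^1,\dots,u^6\in Q$, impose $Q$ on the arms $(e,t_i,(u^1_i,\dots,u^6_i))_i$. Then $\theta$ is a solution. Any solution with $\lambda(y)=b$ defines operations $f_e(c;u)=\lambda(e,c,u)$ in $\mathcal P_6$. For each vertex $i$, the operation $f_i=f_e^{\rho_{e,i}}$ does not depend on the incident edge $e$.

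**Rewards.** Take $w,\tau$ from Lemma 3 with $k=6$, and set
$$W=\sum_{c,u}w(c,u),\qquad M=\frac{\tau+1}{d_0},\qquad \xi=\frac{\varepsilon_1}{2(W+M)},\qquad \sigma=\frac\delta4,\qquad \Delta(x)=\sigma(v(x)+\xi).$$
Let $b^\circ$ be the point between $a$ and $b$ at distance $\delta/2$ from $b$. Define
$$r_y(u)=\frac12+\Delta(y)\frac{u-b^\circ}{b^\circ-a},\qquad r_x(u)=\frac12-\Delta(x)\Big(1-\frac{u-\theta(x)}2\Big)\quad(x\ne y).$$
These values lie in $[0,1]$, since $\Delta\le\sigma$. A reward exceeds $\frac12$ only at $y$, and only when its level is $b$ or lies beyond $b$ as seen from $a$.

**Proof of (i).** A proper colouring $\chi$ gives the solution $\lambda(e,c,u)=u_{(\chi(i),\chi(j))}$, where $e=(i,j)$. It respects the merging and has $\lambda(y)=b$. Over the six permutations of the colours, the pair $(\chi(i),\chi(j))$ takes each value once. The average of $d_\lambda$ is therefore $v\le\Delta/\sigma$.

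**Proof of (ii).** Let $\eta_0(x)=|\mathcal E|^{-1}\sum_{(e,c,u)\in x}w(c,u)$. Then $\langle\eta_0,v\rangle=\tau$ and $\|\eta_0\|_1=W$.

Take a solution with $\lambda(y)=b$. Colour vertex $i$ by $h(f_i)$ if $f_i\in\mathcal S_3$, and arbitrarily otherwise. If $f_e\in\mathcal S_6$, the endpoints of $e$ receive the two distinct colours of the pair $h(f_e)$. Hence at least $\varepsilon_1|\mathcal E|$ edges have $f_e\notin\mathcal S_6$, and
$$\langle\eta_0,d_\lambda\rangle=\frac1{|\mathcal E|}\sum_e\Phi(f_e)\ge\tau+\varepsilon_1.$$

Put $\eta_1=\eta_0+M\mathbf 1_y$ and $\tau_1=\tau+Md(a,b)$. Then $\langle\eta_1,d_\lambda\rangle\ge\tau_1+\varepsilon_1$ when $\lambda(y)=b$. When $\lambda(y)$ lies beyond $b$, arm $y$ alone contributes at least $M(d(a,b)+d_0)=\tau_1+1$. Finally, $\langle\eta_1,\Delta\rangle=\sigma(\tau_1+\varepsilon_1/2)$. Take $\eta=\eta_1/(\tau_1+\varepsilon_1)$ and $\zeta=\varepsilon_1/(2\tau_1+2\varepsilon_1)$. ∎

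### A.4 From regret to satisfiability

Add to a block an unconstrained *reference* arm with constant reward $\frac12$. By Lemma 4, $C(\theta)\ge\sigma$ for satisfiable formulas and $C(\theta)\le(1-\zeta)\sigma$ for far ones. This proves (a).

Now let $K\ge2\kappa n$. Build a problem from one reference arm and $J=\lfloor(K-1)/(\kappa n)\rfloor\ge K/(4\kappa n)$ disjoint copies of the block. Pad it to $K$ arms with unconstrained arms of reward $0$. Its size is $O(K\ln K)$. Let $\theta$ restrict to the given solution on each block.

Put $\beta=\zeta/8$, and choose $\gamma_1\in(0,1)$ with $(1+\gamma_1)(1-\zeta)+4\kappa\gamma_1/\sigma\le1-4\beta$. Suppose that $T\ge K^A$ and that, on this problem, $\pi$ satisfies
$$R^\pi(T,\lambda)\le\big((1+\gamma_1)C(\lambda)+\gamma_1K/n\big)\ln T\qquad\text{for all }\lambda\in\Theta.\tag{6}$$
Run $\pi$ under $\theta$ and let $G=\langle N,\Delta\rangle$. Fix a rational threshold $g$ between $(1-2\beta)J\sigma\ln T$ and $(1-\beta)J\sigma\ln T$.

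**Far formulas.** Using the allocation of Lemma 4(ii) in each block gives $C(\theta)\le(1-\zeta)J\sigma$. By (6), $\mathbb E_\theta G\le(1-4\beta)J\sigma\ln T$. Hence
$$\mathbb P_\theta(G\ge g)\le\frac{1-4\beta}{1-2\beta}\le1-2\beta.$$

**Satisfiable formulas.** Consider the $6J$ parameters $\lambda$ obtained by replacing one block of $\theta$ with a solution from Lemma 4(i). Let $E$ be the event that the reference arm gets at least $T/2$ pulls. Under each $\lambda$, that arm has a constant gap, and (6) bounds the regret by $O(K\ln T)$. So $\mathbb P_\lambda(E)=O(K\ln T/T)$.

By Lemma 2, the probability under $\theta$ that $E$ occurs and one of these $\lambda$ has $\langle N,d_\lambda\rangle\le(1-\beta)\ln T$ is
$$O\big(K^2T^{-\beta/2}\ln T+KT^{-\beta^2/16}\big).$$
This is at most $\beta$ for large enough $A$. On the rest of $E$, averaging the six inequalities of each block gives $G\ge(1-\beta)J\sigma\ln T$. Outside $E$, we have $G\ge\sigma\xi T/2\ge J\sigma\ln T$. Therefore $\mathbb P_\theta(G\ge g)\ge1-\beta$.

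**Simulation.** If $\pi$ takes $B\ge K$ steps, it reads at most $B$ rounded Gaussian means. Each can be sampled to total variation error $\beta/(4B)$ in time polynomial in $B$. A constant number of simulated runs thus distinguishes the two cases with bounded error. The total time is $O(B^{p_0})$ for an absolute constant $p_0$.

**Proof of (b).** Choose a rational $\gamma_2>0$ with $e^{2\gamma_2p_0}\le2^{\gamma_0}$, taking $p_0\ge2$. Suppose that the conclusion fails for all large $K$. Given large $n$, find the least $K$ with $\log_2B(K)\ge\gamma_2n$. This takes time $O(B(K)^2)$, and the growth condition gives
$$\gamma_2n/2\le\ln B(K)\le2\gamma_2n.$$
For $\gamma$ small enough, $K\ge\ln B/\gamma\ge2\kappa n$ and $\gamma K/\ln B\le\gamma_1K/n$. So (6) holds, and the formula is decided in time $O(2^{\gamma_0n})$. This contradicts Assumption 1.

**Proof of (c).** Take $K$ polynomial in $n$, with $K\ge2\kappa n$ and $K^\alpha\ge n/\gamma_1$. If the conclusion fails, (6) holds, and the simulation solves an NP-hard problem in randomized polynomial time. ∎

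## B Proof of Theorem 2

**Few constraints are violated.** Fix $\beta\in(0,1)$ and any confusing $\lambda\in V^{\mathcal X}$. Let $E_\lambda$ be the event that $O(\theta)$ gets at least $T/2$ pulls and, if $\lambda\notin\Theta$, that $\lambda$ is never queried. On this event, the oracles for $\Theta$ and $\Theta\cup\{\lambda\}$ produce the same run. Uniform goodness for $\Theta\cup\{\lambda\}$ therefore gives $\mathbb P_\lambda(E_\lambda)=o(T^{\alpha-1})$ for every $\alpha>0$, with either oracle.

Under $\theta$, the arms of $O(\theta)$ get at least $T/2$ pulls with probability tending to one. Apply Lemma 2 to each of the finitely many $\lambda$. With probability tending to one, $\eta=N/((1-\beta)\ln T)$ satisfies $\langle\eta,d_\lambda\rangle\ge1$ for all confusing $\lambda$, except at most $B$ that lie outside $\Theta$. Raising $\eta$ to at least $1/d_0$ on $O(\theta)$ costs nothing and extends this statement to all rivals.

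**Repairing the allocation.** Let $j=\lfloor B^{1/(\ell+1)}\rfloor+1$. We show that
$$\langle\eta,\Delta\rangle\ge C_\ell(\theta)-(\ell+1)j/d_0.\tag{7}$$
This is trivial if $K<(\ell+1)j$. Otherwise, define
$$g(x)=\eta(x)\min_{u\ne\theta(x)}d(\theta(x),u),\qquad g'(y)=\min_{b:\,(y,b)\text{ a challenge}}\eta(y)\,d(\theta(y),b),$$
with $\min\emptyset=\infty$. Let $Y$ contain the $j$ arms with smallest $g'$. Let $Z$ contain the $\ell j$ arms outside $Y$ with smallest $g$. Raise $\eta$ to at least $1/d_0$ on $Y\cup Z$, at cost at most $(\ell+1)j/d_0$.

Suppose a rival in $\Theta_\ell(\theta)$ still violates its constraint. It lies outside $\Theta$ and agrees with $\theta$ on $Y\cup Z$. So there are distinct arms $y,x_1,\dots,x_\ell$ outside $Y\cup Z$ with $g'(y)+\sum_ig(x_i)<1$.

The same inequality then holds for any arm of $Y$ together with any $\ell$ arms of $Z$. Each such choice gives a distinct rival whose constraint was violated before the repair. There are $j\binom{\ell j}{\ell}\ge j^{\ell+1}>B$ choices, a contradiction. This proves (7).

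Take expectations, let $T\to\infty$ and then $\beta\to0$, and use $j\le2B^{1/(\ell+1)}$. ∎

## C Proof of Lemma 1

We use the ellipsoid method [16]. For a rational polytope whose inequalities have polynomial bit length, it tests feasibility and optimizes with polynomially many calls to a separation routine.

### C.1 Cases (ii) and (iii)

We compute a cheapest allocation that is safe for $\theta$ in the structure $\Theta_\ell(\theta)$. It is also safe in $\Theta$, and it costs $C_\ell(\theta)$.

Rivals at Hamming distance more than $\ell$ are separated by sorting. For a challenge $(y,b)$, the least value of $\langle\eta,d_\lambda\rangle$ among them is $\eta(y)d(\theta(y),b)$ plus the $\ell$ smallest values of $g(x)$, $x\ne y$, with $g$ as in Appendix B. There are no such rivals if $\ell\ge K$.

The other rivals are separated by scanning a list. In case (iii), we query all points within distance $\ell$ of $\theta$. There are at most $(qK)^\ell$ of them, including $\theta$ itself.

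In case (ii), we build the list by a search for each challenge $(y,b)$. Start from $\theta$ with $y$ changed to $b$. If the current vector is a solution, record it and stop. Otherwise, if fewer than $\ell$ arms have changed, pick a violated constraint. Branch over its unchanged arms and their other levels. With maximal arity $p$, the tree has at most $(pq)^\ell$ nodes.

Let $\lambda\in\Theta$ have $\lambda(y)=b$ and distance at most $\ell$ from $\theta$. Consider a node that agrees with $\lambda$ on its changed arms. If it violates a constraint, that constraint contains an unchanged arm on which $\lambda\ne\theta$. So some child also agrees with $\lambda$ on its changed arms. We eventually reach a recorded rival $\lambda'$ with $d_{\lambda'}\le d_\lambda$, whose constraint implies that of $\lambda$.

### C.2 Case (i)

We use the tractability theorem for valued constraint satisfaction, which combines [18, 19] with [8, 28]:

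> Let $\mathcal L$ be a finite set of $(\mathbb Q\cup\{\infty\})$-valued functions on powers of a finite set. Suppose a random cyclic operation $F$ of arity $k\ge2$, applied coordinatewise, satisfies $\mathbb E\,\varphi(F(\alpha^1,\dots,\alpha^k))\le\frac1k\sum_j\varphi(\alpha^j)$ for all $\varphi\in\mathcal L$ and all tuples $\alpha^j$. Then a minimizer of any sum of functions from $\mathcal L$, applied to variables, can be found in polynomial time.

Fix a challenge $(y,b)$ and let $a=\theta(y)\ne b$. Give each arm a variable $\alpha_x\in V^V$, representing $\lambda(x)=\alpha_x(\theta(x))$. Let $\mathcal L$ contain:

- the costs $\alpha\mapsto d(c,\alpha(c))$, for $c\in V$;
- the constraint $\alpha(a)=b$;
- the constraints $(\alpha_i(t_i))_i\in Q$, for $Q\in\Gamma$ and $t\in Q$.

Constraints take the value $0$ when satisfied and $\infty$ otherwise. Through the action (5), the random operation in the definition of benign satisfies the hypothesis of the theorem. We can therefore minimize $\langle\eta,d_\lambda\rangle$ over $\{\lambda\in\Theta:\lambda(y)=b\}$ in time $\operatorname{poly}(s,L)$, provided $\eta\in[0,1/d_0]^{\mathcal X}$ has coordinates that are multiples of $1/(Ld_0)$. The weights are encoded by repeating each cost at most $L$ times.

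For $U=0,1/L,2/L,\dots$, run the ellipsoid method on the polytope of safe allocations of cost at most $U$. At a query $\eta$ satisfying the explicit constraints, round it up to a vector $\eta^+$ on this grid and perform the minimization for every challenge. If all minima are at least $1$, output $\eta^+$, which is safe. Otherwise, a minimizer has $\langle\eta,d_\lambda\rangle\le\langle\eta^+,d_\lambda\rangle<1$ and separates $\eta$.

The method cannot declare a nonempty polytope empty. So it outputs an allocation at some $U\le C(\theta)+1/L$, with cost at most $C(\theta)+(1+K/d_0)/L$. ∎

## D Proofs of the Propositions

### D.1 Proposition 1

Label the levels $0,1$. Relations on at most two Boolean coordinates are preserved by the median, which proves one direction.

Conversely, let $\Gamma$ be benign. By (1), its witnessing operations satisfy $f(c;c,\dots,c)=c$. They are not projections, being cyclic with $f(a;b,\dots,b)=b$. By Post's classification [24], a Boolean language preserved by such an operation is preserved by majority, $\wedge$, $\vee$, or ternary addition modulo $2$. Majority-closed relations are conjunctions of clauses of length at most two.

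Suppose some $Q\in\Gamma$ is not such a conjunction. Then it has a minimal forbidden pattern $p$ on coordinates $1,\dots,j$, with $j\ge3$. For each $i\le j$, some $t^i\in Q$ matches $p$ on all these coordinates except $i$.

**$Q$ is closed under $\wedge$.** At most one $p_i$ is $0$, since otherwise some $t^i\wedge t^{i'}$ would match $p$. Assume $p_2=p_3=1$, and take $(a,b)=(1-p_1,p_1)$. Apply a witnessing $f$ to $(t^1;t^2,t^3,t^2\wedge t^3,\dots,t^2\wedge t^3)$. The result matches $p$ on coordinate $1$ and on coordinates $4,\dots,j$. By cyclicity, coordinates $2$ and $3$ both equal $f(1;1,0,\dots,0)$. This value must be $0$, which violates (1). The case of $\vee$ is symmetric.

**$Q$ is affine modulo $2$.** Its projection on these $j\geq3$ coordinates is a parity relation, so every witnessing $f$ is affine modulo $2$. By cyclicity, the $u_i$ share one coefficient. That coefficient is $1$, since $f(a;a,\dots,a)\ne f(a;b,\dots,b)$. Then $f(a;b,a,\dots,a)=b$, which again violates (1). ∎

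### D.2 Proposition 2

We may assume $C^\delta(\theta)<\infty$. Taking $\lambda=\theta$ in its definition shows that all gaps of suboptimal arms exceed $10\delta$.

**The algorithm.** In step 1, clip the means to $[0,1]$ instead of rounding, and omit the membership check. Let $\hat x$ maximize $\hat\theta$. Test the at most $(2K+1)^\ell$ points $g\in\hat\theta+\delta\mathbb Z^{\mathcal X}$ with $\|g-\hat\theta\|_1\le\ell\delta$. Let $\mathcal G$ contain the accepted points with $\max_{y\ne\hat x}g(y)\ge g(\hat x)-4\delta$.

Minimize $\sum_x\eta(x)(\hat\theta(\hat x)-\hat\theta(x)+2\delta)$ over $\eta\in[0,2/\delta^2]^{\mathcal X}$ subject to
$$\tfrac12\sum_x\eta(x)(g(x)-\hat\theta(x))^2\ge1\tag{8}$$
for all $g\in\mathcal G$. Then add $2/(\ell\delta^2)$ to every coordinate. Increase the tolerance of step 4 by $\delta$. If the program is infeasible or step 4 rejects, run UCB, whose regret here is $O(K\ln T/\delta)$ [22, Theorem 7.1].

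**Typical runs.** On the event of Section 6(i), $\|\hat\theta-\theta\|_\infty\le\delta$ and $\hat x=x^\star$. The objective coefficients lie between $\Delta$ and $\Delta+4\delta$. Each $g\in\mathcal G$ is within $3\delta$ of some $\lambda$ that constrains $C^\delta$, and $|g-\hat\theta|\ge|\lambda-\theta|-4\delta$ coordinatewise.

So every allocation feasible for $C^\delta$ satisfies (8). It still does after capping at $2/\delta^2$, since nonzero grid differences are at least $\delta$. The final allocation costs at most $C^\delta+2K/(\ell\delta^2)$, and step 4 accepts. Atypical runs, including those that use UCB, contribute $O(K/\delta^2)$ apart from wrong commitments.

**Wrong commitments.** Suppose $\hat x\ne x^\star$. Move each coordinate of $\theta$ towards $\hat\theta$ by $\delta$, stopping at $\hat\theta$, and then round it towards $\hat\theta$ onto the grid. The result $g$ satisfies $\|g-\theta\|_\infty\le2\delta$ and $|g-\hat\theta|\le(|\theta-\hat\theta|-\delta)_+$.

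Either $g\in\mathcal G$, or $\|g-\hat\theta\|_2^2\ge\delta\|g-\hat\theta\|_1>\ell\delta^2$. In both cases the final allocation satisfies (8). On each arm with $g(x)\ne\hat\theta(x)$, acceptance requires a standardized error towards $\hat\theta(x)$ of at least $\sqrt{\eta(x)L}\,|g(x)-\hat\theta(x)|$. This has probability at most $1/T$. Summing the contributions as in Section 6 completes the proof. ∎
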